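# Exact qualification conditions for non-convex sweeping processes with unbounded maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the inclusion $\dot x\in-Ax-N_{C(t)}(x)$ in a Hilbert space, where $A$ is maximal monotone and $C(t)$ is uniformly prox-regular. No growth or compactness is assumed, and $C(t)$ need not lie in the domain of $A$. We prove that a local solution with a reaction of bounded variation exists for every continuous motion of the initial set if and only if some point of $\operatorname{dom}A$ gives a uniformly inward direction near the initial point. Otherwise, a generic continuous translation admits no such solution. A weaker transversality condition characterizes local strong solvability, with the corresponding regularity of the reaction, in three further settings: $W^{1,1}$ motions when the space is finite-dimensional or $\operatorname{dom}A$ has interior; $W^{1,2}$ motions for subdifferentials and data of finite energy; and motions that are prox-regular in space-time, for arbitrary $A$ and data in its domain. In the continuous and $W^{1,1}$ settings, with the qualification holding everywhere, we also characterize weakly lower semi-continuous Lyapunov pairs. This addresses a question left open by Adly and Le.

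**KEYWORDS**

Sweeping process; maximal monotone operator; prox-regular set; qualification condition; non-smooth Lyapunov pairs

## 1. Introduction

In Moreau's sweeping process [1], a moving set $C(t)$ pushes a point of a Hilbert space $H$ according to the law $\dot x(t)\in-N_{C(t)}(x(t))$. Adly and Le [2] coupled this law, for prox-regular sets, with a maximal monotone operator $A$:

$$\dot x(t)\in-Ax(t)-N_{C(t)}(x(t)),\qquad x(0)=x_0. \tag{1}$$

The normal term acts as a control that holds the evolution generated by $A$ inside $C(t)$. We call its primitive $k$ the *reaction*. For a fixed convex set, (1) is well posed under either of Rockafellar's conditions [3,4]

$$\operatorname{int}C\cap\operatorname{dom}A\neq\emptyset,\qquad C\cap\operatorname{int}(\operatorname{dom}A)\neq\emptyset. \tag{2}$$

A planar example in [2] shows that (2) is insufficient for prox-regular sets. The existence results of [2] assume instead that $C(t)\subset\operatorname{dom}A$, with a linear bound on the minimal section of $A$, or that $x_0\in\operatorname{int}(\operatorname{dom}A)$. This excludes, for instance, the heat or wave equation kept outside a moving ball.

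We determine what has to replace (2). Consider the unit normals $\nu$ to $C(0)$ at points near $x_0\in C(0)\cap\overline{\operatorname{dom}A}$. Condition $(Q)$ asks that each $\nu$ satisfy $\langle\nu,x_0-z\rangle\ge\rho>0$ for some $z$ taken from a fixed bounded part of the graph of $A$. Condition $(Q^+)$ asks that a single $z$ serve for all $\nu$. Our main result (Theorems 3.4 and 4.1) is that, in each row below, **the condition is necessary and sufficient for every motion of the given class to admit a local solution of the given regularity**.

| | Operator and initial point | Motions of $C(0)$ | Solution | Condition |
|---|---|---|---|---|
| (a) | arbitrary | continuous | $x,k$ continuous, $k\in BV$ | $(Q^+)$ |
| (b) | $\dim H<\infty$ or $\operatorname{int}(\operatorname{dom}A)\ne\emptyset$ | $W^{1,1}$ | $x,k\in W^{1,1}$ | $(Q)$ |
| (c) | $A=\partial\varphi$, $x_0\in\operatorname{dom}\varphi$ | $W^{1,2}$ | $x,k\in W^{1,2}$ | $(Q)$ |
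| (d) | $A$ arbitrary, $x_0\in\operatorname{dom}A$ | regular (Definition 4) | $x,k$ Lipschitz | $(Q)$ |

The trajectory is always unique. Regular motions include $C^{1,1}$ translations, and existence under $(Q)$ can fail for $C^{1,\alpha}$ translations with any $\alpha<1$ (Example 4.2). The Lyapunov analysis of (1) with a moving set was left open in [2]. Theorem 5.1 gives an exact criterion for weakly lower semi-continuous functions in cases (a) and (b), when the qualification holds everywhere.

For $A=0$, condition $(Q^+)$ is a pointwise form of the cone conditions of Lions–Sznitman and Saisho [5,6]. Sweeping by continuous sets under such conditions is treated in [7–9], and we borrow from this literature the use of an inner point to bound the reaction. Răşcanu [10] treats monotone Skorokhod problems in Hilbert spaces, and [11] treats semiconvex potentials in finite dimension. Time-dependent maximal monotone operators are studied in [12] under a linear growth assumption. For a fixed set, existence in (c) and (d) is close to the theory of evolution with lack of convexity and non-tangential constraints [13,14], where estimates of the type (11) below are central. We are not aware of an earlier existence theorem for an arbitrary $A$ and a non-convex moving set, or of the converse statements. For Lyapunov and invariance criteria, see [15,16] for sweeping processes with locally bounded drift and [17] for unconstrained maximal monotone inclusions.

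Section 2 collects the tools. Existence and uniqueness are proved in Section 3, and necessity in Section 4. Section 5 deals with Lyapunov pairs, and Section 6 concludes.

## 2. Notations and preliminaries

The space $H$ is a real Hilbert space. We write $\mathbb B(x,\delta)$ for a closed ball, $d_C$ for the distance to $C$, $d_H$ for the Hausdorff distance and $N_C$ for the proximal normal cone. We set $\hat n=n/\|n\|$ for $n\ne0$ and $\hat0=0$. For a continuous function $k$ of bounded variation, $|dk|$ is its variation measure and $\operatorname{var}(k;s,t)=|dk|([s,t])$. The letter $c$ denotes constants that may change from line to line.

A non-empty closed set $C$ is *$r$-prox-regular* if

$$\langle n,y-x\rangle\le\frac{\|n\|}{2r}\|y-x\|^2\qquad\text{for all }x,y\in C,\ n\in N_C(x). \tag{3}$$

The following facts are standard (see, e.g., [18]).

**Proposition 2.1:** *If $C$ is $r$-prox-regular, its normal cones are closed and convex. Each $x$ with $d_C(x)\le r/4$ has a unique nearest point $\operatorname{proj}(C,x)$. In this region, the projection is $2$-Lipschitz in $x$ and continuous in the $r$-prox-regular set $C$ with respect to $d_H$.*

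For $x\in H$ and $\eta\ge0$, let $N^\eta_C(x)$ be the cone of all $n$ such that

$$\langle n,y-x\rangle\le\|n\|\Big(\eta+d_C(y)+\frac4r\|y-x\|^2\Big)\qquad\text{for all }y\in H. \tag{4}$$

Clearly $N_C^\eta(x)\subset N_{C'}^{\eta+d_H(C,C')}(x)$.

**Lemma 2.2:** *Let $C$ be $r$-prox-regular. Then $N_C^0(x)=N_C(x)$ for $x\in C$, and $x-\operatorname{proj}(C,x)\in N^0_C(x)$ whenever $d_C(x)\le r/4$.*

**Proof:** Let $\nu\in N_C(p)$ be a unit vector. Applying (3) to almost nearest points of $y$, and using $d_C(y)\le\|y-p\|$, we get $\langle\nu,y-p\rangle\le d_C(y)+\frac2r\|y-p\|^2$. If $x=p+d\nu$ with $0\le d\le r/4$, then

$$\langle\nu,y-x\rangle\le d_C(y)+\tfrac4r\|y-x\|^2+\tfrac4rd^2-d,$$

so $\nu\in N^0_C(x)$. The remaining inclusion follows by taking $y\in C$ in (4). □

Let $A$ be maximal monotone, with minimal section $A^0$. The set $D=\overline{\operatorname{dom}A}$ is convex. We denote by $E$ the closed span of $D-D$, and by $S(t)$ the semigroup generated by $-A$ on $D$.

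**Definition 1:** An *$A$-pair* $(x,k)$ on a compact interval consists of a continuous $D$-valued function $x$ and a continuous $H$-valued function $k$ of bounded variation such that, for all $(z,z^*)\in\operatorname{gph}A$ and $s\le t$,

$$\tfrac12\|x(t)-z\|^2-\tfrac12\|x(s)-z\|^2\le\int_s^t\langle z^*,z-x\rangle\,d\tau+\int_s^t\langle z-x,dk\rangle. \tag{5}$$

This is Bénilan's integral formulation of $dx+Ax\,dt+dk\ni0$. If $x$ and $k$ are absolutely continuous, differentiation and maximality show that it is equivalent to $-\dot x-\dot k\in Ax$ a.e.

**Proposition 2.3 [4, Chapters II–III]:**

1. *If $\operatorname{int}(\operatorname{dom}A)\neq\emptyset$, this set equals $\operatorname{int}D$, and $A$ is locally bounded on it.*
2. *Let $f(t,x)$ be continuous and uniformly Lipschitz in $x$. For each $x(0)\in D$ there is an $A$-pair with $\dot k=f(t,x)$. If $x(0)\in\operatorname{dom}A$, then $\|x(t)-x(0)\|\le t\|A^0x(0)\|+\int_0^t\|\dot k\|$.*
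3. *If moreover $A=\partial\varphi$, with $\varphi$ proper, convex and lower semi-continuous, and $x(0)\in\operatorname{dom}\varphi$, then $\dot x\in L^2$ and $\varphi(x)$ is absolutely continuous with derivative $-\langle\dot x+\dot k,\dot x\rangle$.*

The next proof uses Fitzpatrick's inequality [19]; see [20] for related uses.

**Lemma 2.4:** *Any two $A$-pairs $(x,k)$ and $(y,l)$ satisfy, for $s\le t$,*

$$\tfrac12\|x(t)-y(t)\|^2\le\tfrac12\|x(s)-y(s)\|^2-\int_s^t\langle x-y,dk-dl\rangle. \tag{6}$$

**Proof:** Write $f_h(t)=\frac1h\int_t^{t+h}f$. Put $w_h=-\dot x_h-\dot k_h$ and $e(t)=\frac12\|x(t)\|^2+\int_s^t\langle x,dk\rangle$. Inequality (5) on an interval of length $h$ reads

$$\langle z^*,x_h\rangle+\langle z,w_h\rangle-\langle z,z^*\rangle\le-\dot e_h .$$

Define $\tilde w_h$ and $\tilde e$ likewise from $(y,l)$. By maximality, the supremum over $\operatorname{gph}A$ of $\langle z^*,p\rangle+\langle z,w\rangle-\langle z,z^*\rangle$ is at least $\langle p,w\rangle$. Averaging the inequalities for the two pairs therefore gives

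$$\langle x_h+y_h,w_h+\tilde w_h\rangle\le-2\tfrac{d}{dt}(e+\tilde e)_h .$$

Integrate and let $h\to0$. Since $k_h\to k$ and $l_h\to l$ uniformly with bounded variations, we obtain

$$2[e+\tilde e]_s^t\le\big[\tfrac12\|x+y\|^2\big]_s^t+\int_s^t\langle x+y,dk+dl\rangle .$$

The parallelogram law turns this into (6). The right endpoint of the interval is included by continuity. □

## 3. Existence and uniqueness of solutions

Fix $r,T>0$. The following assumptions are in force throughout.

**Assumption 1:** Each $C(t)$, $t\in[0,T]$, is $r$-prox-regular.

**Assumption 2:** $d_H(C(t),C(s))\le\omega(|t-s|)$ for a non-decreasing function $\omega$ with $\omega(0^+)=0$.

**Assumption 3:** $A$ is maximal monotone and $x_0\in C_0\cap D$, where $C_0=C(0)$.

**Definition 2:** An *$\eta$-pair* is an $A$-pair such that $d_{C(t)}(x(t))\le\eta$ for all $t$ and $\frac{dk}{|dk|}(t)\in N^\eta_{C(t)}(x(t))$ for $|dk|$-a.e. $t$. A *solution* of (1) is a $0$-pair with $x(0)=x_0$. It is *local* if it is defined on some $[0,T_0]$ with $T_0>0$.

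Thus a solution stays in $C(t)$, and its reaction is normal to $C(t)$. If $x$ and $k$ are absolutely continuous, (1) holds a.e. in the usual sense. Uniqueness requires no qualification.

**Theorem 3.1:** *Let $(x,k)$ and $(y,l)$ be $\eta$-pairs. If $\Lambda\ge\operatorname{var}(k;0,t)+\operatorname{var}(l;0,t)$, then*

$$\|x(t)-y(t)\|^2\le\big(\|x(0)-y(0)\|^2+4\eta\Lambda\big)e^{8\Lambda/r}. \tag{7}$$

*In particular, (1) has at most one trajectory. If $\Lambda\ge\operatorname{var}(k;0,t)$, then*

$$\|x(t)-S(t)x_0\|^2\le\Big(\|x(0)-x_0\|^2+2\Lambda\big(\eta+\max_{s\le t}d_{C(s)}(S(s)x_0)\big)\Big)e^{8\Lambda/r}. \tag{8}$$

*Finally, for $s\le t$,*

$$\|x(t)-S(t-s)x(s)\|\le2\operatorname{var}(k;s,t). \tag{9}$$

**Proof:** Insert (4) in (6) and apply Gronwall's inequality for a non-atomic measure. This gives (7), and gives (8) when the second pair is $(S(\cdot)x_0,0)$. If $m$ is the maximum of $\|x(\tau)-S(\tau-s)x(s)\|$ over $[s,t]$, then (6) yields $m^2/2\le m\operatorname{var}(k;s,t)$. □

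Let $U_\delta$ be the set of unit normals to $C_0$ at points of $C_0\cap\mathbb B(x_0,\delta)$.

**Definition 3:** Condition $(Q)$ holds at $(C_0,x_0)$ if there are $\delta,\rho>0$ and a non-empty bounded set $G\subset\operatorname{gph}A$ such that

$$\forall\nu\in U_\delta\quad\exists(z,z^*)\in G:\qquad\langle\nu,x_0-z\rangle\ge\rho .$$

Condition $(Q^+)$ holds if $G$ can be chosen to be a singleton.

**Lemma 3.2:** *Assume $(Q)$. After decreasing $\delta$ and $\rho$, for all $x\in\mathbb B(x_0,\delta)$ and $n\in N_{C_0}^\delta(x)$ there is $(z,z^*)\in G$ with*

$$\langle n,x-z\rangle\ge\rho\|n\|. \tag{10}$$

*There is also $K$ such that, for these $x,n$ and all $a\in Ax$,*

$$\|n\|\le K(1+\|a+n\|). \tag{11}$$

**Proof:** Let $s>0$ be small, let $\|x-x_0\|\le s^2$, and let $\nu\in N_{C_0}^{s^2}(x)$ be a unit vector. Put $y=x+s\nu$ and $p=\operatorname{proj}(C_0,y)$. Then $\|y-p\|\le s+s^2$ and $\|p-x\|\le3s$, so (4) gives

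$$\langle\nu,y-p\rangle=s-\langle\nu,p-x\rangle\ge s-s^2-36s^2/r.$$

Hence the distance from $\nu$ to $(y-p)/\|y-p\|\in U_{4s}$ tends to zero with $s$, uniformly in $x$ and $\nu$. Since $G$ is bounded, (10) follows. By monotonicity, $\langle n,x-z\rangle\le\langle a+n-z^*,x-z\rangle$, which gives (11). □

We call $A$ *solid* if $\dim H<\infty$ or $\operatorname{int}(\operatorname{dom}A)\ne\emptyset$.

**Lemma 3.3:** *If $A$ is solid, then $(Q)$ is equivalent to*

$$N_{C_0}(x_0)\cap(-N_D(x_0))=\{0\}. \tag{12}$$

*If $(Q^+)$ holds, or if $A$ is solid and $(Q)$ holds, there are $z\in H$, $\kappa\ge0$ and $\delta,\rho,M>0$ such that*

$$\langle w,x-z+\kappa\hat n\rangle\le M-\rho\|n\| \tag{13}$$

*whenever $x\in\mathbb B(x_0,\delta)$, $n\in N^\delta_{C_0}(x)$ and $w\in(-Ax-n)\cap E$. Under $(Q^+)$ one can take $\kappa=0$.*

**Proof:** Under $(Q^+)$, (13) follows from (10) and monotonicity. Condition $(Q)$ plainly implies (12).

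Now let $A$ be solid and assume (12). There is a point $z$ in the relative interior of $\operatorname{co}(\operatorname{dom}A)$ such that $z-x_0$ belongs to the polar cone of $N_{C_0}(x_0)$. Otherwise, separation would produce a non-zero vector in the intersection (12). Choose $\kappa>0$ and a bounded $G\subset\operatorname{gph}A$ such that every $z+\kappa e$, with $e\in E$ and $\|e\|\le1$, is a convex combination of first components of elements of $G$. A finite $G$ suffices in finite dimension, and Proposition 2.3(1) applies in the other case.

Let $P$ be the orthogonal projection onto $E$. We claim that, for some $\delta,\rho>0$,

$$\langle\nu,x-z\rangle+\kappa\|P\nu\|^2\ge\rho$$

for all $x\in\mathbb B(x_0,\delta)$ and all unit $\nu\in N^\delta_{C_0}(x)$. If not, take counterexamples $\nu_j$ for $\delta=\rho=1/j$, and pass to a subsequence converging weakly to $\nu$. By (4), $\nu\in N_{C_0}(x_0)$. Thus $\langle\nu,x_0-z\rangle\ge0$, and so $P\nu_j\to0$. This is impossible if $E=H$. In finite dimension it makes $\nu$ a unit vector of $E^\perp\subset-N_D(x_0)$, contrary to (12).

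With $z_n=z-\kappa P\hat n$, the claim says that $\langle n,x-z_n\rangle\ge\rho\|n\|$. This implies $(Q)$, by the choice of $G$. Monotonicity gives a uniform bound $\langle a,z_n-x\rangle\le M$ for $a\in Ax$. For $w\in E$, the left side of (13) equals $\langle w,x-z_n\rangle$, and (13) follows. □

**Remark 1:** Suppose that $\|z-x_0\|^2<2r\rho$. If $z\in\operatorname{dom}A$ and $\mathbb B(z,\rho)\subset C_0$, then $(Q^+)$ holds. Indeed, for a unit $\nu\in N_{C_0}(p)$, the open ball of centre $p+r\nu$ and radius $r$ misses $C_0$, so $2r\langle\nu,p-z\rangle\ge2r\rho-\|p-z\|^2$. If instead $z\in C_0$ and $\mathbb B(z,\rho)\subset\operatorname{dom}A$, then (3) gives (12). For convex sets $r$ is arbitrary, so both conditions (2) are covered. The counterexample of [2] violates (12) at its initial point.

**Definition 4:** The motion $C(\cdot)$ is *of class $W^{1,p}$* if $d_H(C(t),C(s))\le v(t)-v(s)$ for $s\le t$, with $v\in W^{1,p}(0,T)$. It is *regular* if there is $L>0$ such that, for all $t$, $x\in C(t)$ and $n\in N_{C(t)}(x)$, some $\theta$ with $|\theta|\le L\|n\|$ satisfies

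$$\theta(s-t)+\langle n,y-x\rangle\le L\|n\|\big(|s-t|^2+\|y-x\|^2\big)\qquad\forall s\in[0,T],\ y\in C(s). \tag{14}$$

A fixed set is regular, with $L=1/(2r)$ and $\theta=0$. A translation $C_0+u(t)$ with $u\in C^{1,1}$ is regular, with $\theta=-\langle n,\dot u(t)\rangle$.

**Theorem 3.4:** *Under Assumptions 1–3, problem (1) has a local solution in each of the following cases.*

- *(a) $(Q^+)$ holds.*
- *(b) $(Q)$ holds, $A$ is solid and the motion is $W^{1,1}$. Then $x,k\in W^{1,1}$.*
- *(c) $(Q)$ holds, $A=\partial\varphi$ is a convex subdifferential, $x_0\in\operatorname{dom}\varphi$ and the motion is $W^{1,2}$. Then one can take $x,k\in W^{1,2}$.*
- *(d) $(Q)$ holds, $x_0\in\operatorname{dom}A$ and the motion is regular. Then one can take $x,k$ Lipschitz.*

**Proof:** *Step 1: penalization.* Take $\delta\le r/8$ small enough for the preceding lemmas, with $\delta\le1/(8L)$ in case (d). Choose $T_1\in(0,T]$ with $\omega(T_1)\le\delta$. We use the equation

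$$\dot x+Ax+n\ni0,\qquad n=\frac{x-p}{\varepsilon},\qquad p(t)=\operatorname{proj}(\Gamma(t),x(t)), \tag{15}$$

where $\Gamma(t)$ is either $C(t)$ or a frozen set $C(t_j)$ with $t_j\le T_1$. We stop at $T_1$, or earlier if $\|x(t)-x_0\|$ reaches $\delta$. Proposition 2.3(2), applied to the penalty composed with the projection onto $\mathbb B(x_0,\delta)$, provides an $A$-pair up to that time. Along it,

$$\varepsilon\|n\|\le2\delta,\qquad n\in N^0_{\Gamma(t)}(x)\subset N^\delta_{C_0}(x).$$

*Step 2: a velocity estimate.* Suppose that $\Gamma$ is regular with $8L\delta\le1$, as frozen sets are, and that $x(0)\in\operatorname{dom}A$. We show that $x$ is Lipschitz and that, a.e.,

$$\|\dot x(t)\|+\|n(t)\|\le c\big(1+\|A^0x(0)\|+\|n(0)\|\big)\exp\Big(8L\int_0^t\|n\|\Big), \tag{16}$$

where $c$ depends only on $K$ and $L$.

Let $\theta(t)$ be the largest number admissible in (14) for $(t,p(t),n(t))$. It is upper semi-continuous, hence measurable. Write $\Delta f=f(\cdot+h)-f$ and $b=\|n\|+\|n(\cdot+h)\|$. Adding (14) at times $t$ and $t+h$ gives

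$$-\langle\Delta n,\Delta p\rangle\le h\Delta\theta+Lb\,(h^2+\|\Delta p\|^2).$$

Since $\Delta p=\Delta x-\varepsilon\Delta n$ and $2Lb\varepsilon\le1$, it follows that

$$-\langle\Delta n,\Delta x\rangle\le h\Delta\theta+2Lb\,(h^2+\|\Delta x\|^2).$$

By (6), the quotient $q=\|\Delta x\|/h$ satisfies

$$q(t)^2\le q(0)^2+\frac{2L}h\Big(\int_0^h\|n\|+\int_t^{t+h}\|n\|\Big)+4L\int_0^tb\,(1+q^2).$$

Moreover, $q(0)\le\|A^0x(0)\|+\frac1h\int_0^h\|n\|$. As $n$ is continuous, Gronwall's inequality bounds $q$ independently of $h$. Hence $x$ is Lipschitz, and letting $h\to0$ gives

$$\|\dot x(t)\|^2\le\big(\|A^0x(0)\|+\|n(0)\|\big)^2+2L\big(\|n(0)\|+\|n(t)\|\big)+8L\int_0^t\|n\|(1+\|\dot x\|^2).$$

By (11), $\|n\|\le K(1+\|\dot x\|)$, so $2L\|n\|\le\frac12\|\dot x\|^2+c$. Gronwall's inequality now yields (16).

*Step 3: approximate solutions.* For arbitrarily small $\eta$, we construct absolutely continuous $\eta$-pairs, stopped as in Step 1, with $\|x(0)-x_0\|\le\eta$ and

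$$\int_s^t\|n\|\le c\big(\|x(t)-x(s)\|+\eta\big)+\varpi(t-s). \tag{17}$$

Here $n=\dot k$, and both $c$ and the modulus of continuity $\varpi$ are independent of $\eta$.

In case (d), take $\Gamma=C$ and $x(0)=x_0$. Then $n(0)=0$, and (16) gives $\dot I\le c'e^{8LI}$ for $I(t)=\int_0^t\|n\|$, with $c'$ independent of $\varepsilon$. Reducing $T_1$ to at most $1/(16Lc')$ ensures $e^{8LI}\le2$. Thus $\dot x$ and $n$ are uniformly bounded, and $d_{C(t)}(x(t))=O(\varepsilon)$.

In case (c), make the same choice and put $d(t)=d_{C(t)}(x(t))$. This function is absolutely continuous, and $d\dot d/\varepsilon\le\langle n,\dot x\rangle+\|n\|\dot v$ a.e. Proposition 2.3(3) and (11) give

$$\frac d{dt}\Big(\varphi(x)+\frac{d^2}{2\varepsilon}\Big)+\|\dot x\|^2\le K(1+\|\dot x\|)\dot v .$$

Since $\varphi$ is bounded below on balls, $\dot x$ and $n$ are bounded in $L^2$, and $d=O(\sqrt\varepsilon)$. This gives (17).

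In cases (a) and (b), we freeze the set on short intervals and restart at times when the penalty is small. In case (a), read $\kappa=0$ and $v=0$ below. Fix a small $h>0$, set $t_0=0$, and choose $x(0)\in\operatorname{dom}A$ within distance $h$ of $x_0$. Given $t_j$ with $x(t_j)\in\operatorname{dom}A$, solve (15) on $[t_j,t_j+h]$ with

$$\Gamma=C(t_j),\qquad\varepsilon=\varepsilon_j:=\frac{h^2}{1+\|A^0x(t_j)\|}.$$

Each piece is Lipschitz by Step 2. Put $\Phi=\frac12\|x-z\|^2+\kappa d_{\Gamma}(x)$. By (13), on each piece

$$\dot\Phi=\langle\dot x,x-z+\kappa\hat n\rangle\le M-\rho\|n\|\quad\text{a.e.}$$

At $t_j$, the function $\Phi$ increases by at most $\kappa(v(t_j)-v(t_{j-1}))$. Therefore, however the restart times are chosen,

$$\rho\int_s^t\|n\|\le\Phi(s)-\Phi(t)+M(t-s)+\kappa\big(v(t)-v((s-h)^+)\big). \tag{18}$$

In particular, $\int\|n\|\le\Lambda$ with $\Lambda$ independent of $h$.

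If the piece is stopped by time $t_j+h$, the construction ends. Otherwise choose $t_{j+1}\in[t_j+h/2,t_j+h]$ with $x(t_{j+1})\in\operatorname{dom}A$ and $\|n(t_{j+1})\|\le2\Lambda/h$, and restart there. This choice gives

$$d_{C(t_{j+1})}(x(t_{j+1}))\le2\Lambda h+\omega(h),$$

so the errors do not accumulate. Multiplying (16), applied from time $t_j$, by $\varepsilon_j$, we obtain on every piece

$$d_{\Gamma(t)}(x(t))\le c\big(h^2+d_{C(t_j)}(x(t_j))\big)e^{4\Lambda/r}\le c\,(h+\omega(h)).$$

We thus have $\eta$-pairs with $\eta\to0$ as $h\to0$, and (18) implies (17).

*Step 4: passage to the limit.* By (17), the reactions have uniformly bounded variation. By (8), there is $T_0\in(0,T_1]$ such that, for small $\eta$, the approximations remain in $\mathbb B(x_0,\delta/2)$ up to time $T_0$. Hence they are not stopped before $T_0$. By (7), they converge uniformly on $[0,T_0]$ to a continuous function $x$ with $x(0)=x_0$ and $x(t)\in C(t)\cap D$.

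A sequence of approximations takes its values in a separable subspace. Along a subsequence, therefore, $\|n\|dt$ and $n\,dt$ converge weakly-* to measures $\mu$ and $dk$, with $|dk|\le\mu$. By (17), $\mu$ has no atoms. Hence $k$ is continuous, integrals over subintervals converge, and (5) holds in the limit.

Write $dk=\xi\mu$. Integrating (4) over intervals, passing to the limit, and differentiating at the $\mu$-Lebesgue points of $\xi$, we get

$$\langle\xi(t),y-x(t)\rangle\le d_{C(t)}(y)+\tfrac4r\|y-x(t)\|^2\qquad\forall y\in H.$$

Thus $\xi(t)\in N_{C(t)}(x(t))$ for $\mu$-a.e. $t$, and $(x,k)$ is a solution. The bounds in cases (c) and (d) pass to the limit.

*Step 5: absolute continuity in case (b).* The left side of (5) is affine in $z$. Taking convex combinations over the set $G$ in the proof of Lemma 3.3, and then the supremum over $e$, gives

$$\kappa\|x(t)-x(s)\|\le\tfrac12\|x(s)-z\|^2-\tfrac12\|x(t)-z\|^2+c\big(t-s+\operatorname{var}(k;s,t)\big).$$

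Hence $x$ has bounded variation. Regard $t,v,x,k$ as Lipschitz functions of

$$\sigma=t+v(t)+\operatorname{var}(x;0,t)+\operatorname{var}(k;0,t).$$

Denoting $\sigma$-derivatives by primes, we have $t'+v'+\|x'\|+\|k'\|=1$ and $k'\in N_{C(t)}(x)$ a.e.

Let $Z=\{t'=0\}$. The set $t(Z)$ is null and $v$ is absolutely continuous in $t$, so $v'=0$ a.e. on $Z$. At almost every point of $Z$, (5) gives

$$\langle x'+k',y-x\rangle\ge0\qquad\forall y\in D.$$

Take $y=x(\sigma-h)$ here and in (4), and let $h\downarrow0$. This yields $\langle x'+k',x'\rangle\le0$ and $\langle k',x'\rangle\ge0$, so $x'=0$. The last display and (10) then force $k'=0$. Since the four derivatives cannot all vanish, $Z$ is null. Therefore $\sigma$, and with it $x$ and $k$, is absolutely continuous in $t$. □

**Remark 2:** Under $(Q)$, (11) bounds the normal term of any absolutely continuous function satisfying (1) a.e. by $K(1+\|\dot x\|)$ for small times. By (3) and Gronwall's inequality, the trajectory in (b)–(d) is therefore also locally unique in the class used in [2].

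**Corollary 3.5:** *Suppose that the hypotheses of (a), or those of (b), hold at every $(C(t),x)$ with $x\in C(t)\cap D$. Then either the solution exists on $[0,T]$, or it has a maximal interval $[0,T^*)$ and $x(t)$ has no strong cluster point as $t\uparrow T^*$. The solution is global if, locally in time, the sets $C(t)$ are star-shaped with respect to every point of a fixed ball centred in $\operatorname{dom}A$.*

**Proof:** Suppose that $x(t_i)\to x^*$ with $t_i\uparrow T^*$. Repeat the preceding proof from $(t_i,x(t_i))$ with the constants attached to $(C(T^*),x^*)$, comparing with $S(t-t_i)x^*$ in (8). The resulting existence time is independent of large $i$, which contradicts maximality.

In the star-shaped case, all normals satisfy $\langle n,x-z\rangle\ge\rho\|n\|$, where $\mathbb B(z,\rho)$ is the ball. Thus $(Q^+)$ holds, and (5) bounds $x$ and the variation of $k$ near $T^*$. By (9), $x$ has a limit at $T^*$. □

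**Example 3.6:** Let $A$ be densely defined. This includes the heat, wave, Schrödinger and $p$-Laplace operators. Suppose that the prox-regular set $C_0$ is given near $x_0$ by finitely many $C^1$ equations and inequalities with linearly independent active gradients. Some $U_\delta$ is then covered by finitely many balls $\mathbb B(\nu_i,1/2)$ with $\|\nu_i\|=1$. Choosing $z_i\in\operatorname{dom}A$ within $1/4$ of $x_0-\nu_i$ proves $(Q)$. If there are only inequalities $g_i\le0$, any $z\in\operatorname{dom}A$ with $\langle\nabla g_i(x_0),x_0-z\rangle>0$ for the active indices proves $(Q^+)$.

For instance, each of these equations can be kept in $\{x:\|x-u(t)\|\ge1\}$ for a positive time, for any continuous $u$ and any admissible initial point. Cases (c) and (d) apply to moving spheres.

**Example 3.7:** Solutions need not be global. On $H=\mathbb C$, the map $Ax=(1+i)|x|x$ is maximal monotone, since its Jacobian in the polar frame is $|x|\begin{pmatrix}2&-1\\2&1\end{pmatrix}$. On the prox-regular spiral $C=\{e^{(1-2i)s}:s\ge0\}$, problem (1) becomes $\dot s=e^s/5$. The solution with $x_0=1$ blows up at $t=5$.

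## 4. Necessity of the qualification conditions

Translations of $C_0$ suffice to prove the converses of all four parts of Theorem 3.4. Let $X$ be the Banach space of continuous maps $u:[0,T]\to H$ with $u(0)=0$.

**Theorem 4.1:** *Let $A$ be maximal monotone, $C_0$ be $r$-prox-regular and $x_0\in C_0\cap D$. Consider (1) with $C(t)=C_0+u(t)$.*

1. *If $(Q^+)$ fails, the set of $u\in X$ admitting a local solution is meagre.*
2. *If $A$ is solid and $(Q)$ fails, some absolutely continuous $u\in X$ admits no local solution.*
3. *Let $x_0\in\operatorname{dom}A$, or let $A=\partial\varphi$ and $x_0\in\operatorname{dom}\varphi$. If every $u(t)=te$, $e\in H$, admits a local solution with $k\in W^{1,2}$, then $(Q)$ holds.*

**Proof:** (1) Put $\Lambda=r/100$. Let $X_m$ consist of those $u$ admitting a solution $(x_u,k)$ on $[0,T/m]$ whose reaction has variation at most $\Lambda$. Every $u$ admitting a local solution belongs to some $X_m$. We show that $X_m$ is nowhere dense.

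By (7), for $u,\tilde u\in X_m$ and $t\le T/m$,

$$\max_{[0,t]}\|x_u-x_{\tilde u}\|^2\le c\max_{[0,t]}\|u-\tilde u\|.$$

Hence $u\mapsto x_u$ extends continuously to $\overline{X_m}$, and $x_u(t)$ depends only on $u|_{[0,t]}$. The extension satisfies $x_u(t)\in D\cap(C_0+u(t))$ and (8) with $\eta=0$. By (9), it also satisfies

$$\sum_j\|x_u(t_{j+1})-S(t_{j+1}-t_j)x_u(t_j)\|\le2\Lambda \tag{19}$$

for every finite increasing sequence $(t_j)$.

Suppose that $\overline{X_m}$ contains a ball. Its centre vanishes at $0$, so there are $\alpha>0$ and $\tau\in(0,T/m]$ such that every $u\in X$ bounded by $\alpha$ on $[0,\tau]$ agrees there with an element of $\overline{X_m}$. Decrease $\alpha$, and then $\tau$, so that $\alpha\le r/100$ and $\|S(t)x_0-x_0\|\le\alpha$ on $[0,\tau]$. For these $u$, (8) gives

$$\|x_u(t)-S(t)x_0\|^2\le4\Lambda\alpha e^{8\Lambda/r}\le r\alpha/16 .$$

Thus $\|x_u(t)-u(t)-p\|\le\frac12\sqrt{r\alpha}$ for $p\in\mathbb B(x_0,\alpha/8)$. By (3),

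$$\langle\nu,x_u(t)-u(t)-x_0\rangle\le\alpha/4\qquad\forall\nu\in U_{\alpha/8},\ t\le\tau. \tag{20}$$

We now construct $u$ step by step, starting from $t_0=0$. Once $u$ is defined on $[0,t_j]$, the point $x_j=x_u(t_j)\in D$ is determined. Since $(Q^+)$ fails and $\operatorname{dom}A$ is dense in $D$, some $\nu\in U_{\alpha/8}$ satisfies $\langle\nu,x_0-x_j\rangle\le\alpha/4$. Choose $t_{j+1}\in(t_j,\tau)$ with $\|S(t_{j+1}-t_j)x_j-x_j\|\le\alpha/4$, and extend $u$ affinely so that $u(t_{j+1})=-\alpha\nu$.

By (20), $\langle\nu,x_{j+1}-x_j\rangle\le-\alpha/2$. Each term in (19) is therefore at least $\alpha/4$. After finitely many steps this is a contradiction.

(2) By Lemma 3.3, there is a unit $\nu\in N_{C_0}(x_0)\cap(-N_D(x_0))$. Choose a continuous, concave, non-decreasing function $g$ with $g(0)=0$ and $g(t)\ge t+\|S(t)x_0-x_0\|$. Then $u=-g\nu$ is absolutely continuous. If a solution existed, (8) and $\operatorname{var}(k;0,t)\to0$ would give $\|x(t)-x_0\|^2=o(g(t))$. Since $x(t)\in D$ and $x(t)+g(t)\nu\in C_0$, we would obtain

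$$g(t)\le\langle\nu,x(t)+g(t)\nu-x_0\rangle\le\frac1{2r}\|x(t)+g(t)\nu-x_0\|^2=o(g(t)),$$

which is absurd.

(3) By Proposition 2.3, $\|S(t)x_0-x_0\|=o(\sqrt t)$ in both cases. Let $H_m$ consist of those $e$ with $\|e\|\le m$ admitting a solution $(x_e,k_e)$ on $[0,T/m]$ with $\|\dot k_e\|_{L^2}\le m$. These sets increase to $H$. By Baire's theorem, there are $m,e_0$ and $\rho>0$ with $\mathbb B(e_0,3\rho)\subset\overline{H_m}$ and $-e_0\in H_m$. Consequently, each unit vector $\nu$ admits $e\in H_m$ with $\langle\nu,e\rangle\le-\rho$: take either $-e_0$ or a point close to $e_0-3\rho\nu$.

Since $\operatorname{var}(k_e;0,t)\le m\sqrt t$, (8) gives $\|x_e(t)-te-x_0\|^2=o(t)$, uniformly on $H_m$. Fix $\tau$ small and put $\delta=\rho\tau/8$. By (3),

$$\langle\nu,x_e(t)-te-x_0\rangle\le2\delta\qquad\forall\nu\in U_\delta,\ e\in H_m,\ t\le\tau.$$

Let $\bar x_e$ be the mean of $x_e$ over $[0,\tau]$. Averaging shows that each $\nu\in U_\delta$ admits $e\in H_m$ with $\langle\nu,x_0-\bar x_e\rangle\ge2\delta$.

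For $0<\lambda\le1$, put $z_e=(I+\lambda A)^{-1}\bar x_e$ and $z_e^*=(\bar x_e-z_e)/\lambda$. The points $z_e$ are bounded uniformly in $e$ and $\lambda$. Inequality (5) on $[0,\tau]$ therefore gives

$$\frac\tau\lambda\|\bar x_e-z_e\|^2=\int_0^\tau\langle z_e^*,x_e-z_e\rangle\,dt\le c .$$

Fix $\lambda$ so small that $\|\bar x_e-z_e\|\le\delta$ for all $e\in H_m$. Then $(Q)$ holds with $G=\{(z_e,z_e^*):e\in H_m\}$. □

The next example shows that the restrictions on $A$ in (b) and (c), and on the motion in (d), cannot be dropped.

**Example 4.2:** Regard $H=\mathbb R\times\ell^2(\mathbb C)$ as a real Hilbert space. Put

$$(By)_j=-i2^jy_j,\qquad b=(1/j)_{j\ge1},\qquad R(\xi,y)=(\xi,y+\xi b),\qquad A=R^*(0\oplus B)R.$$

Since $R$ is an isomorphism, $A$ is skew-adjoint, hence maximal monotone with dense domain. Let $x_0=0$ and $C(t)=\{g(t)\}\times\ell^2$, where $g(t)=\int_0^tf$. Condition $(Q)$ holds by Example 3.6. We show that, for each $\alpha\in(0,1)$, a generic $f\in C^{0,\alpha}$ admits no local solution.

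A solution with $k(0)=0$ has the form $x=(g,y)$, $k=(\gamma,0)$. Taking $z=\lambda\zeta$ in (5) and letting $\lambda\to\pm\infty$ gives

$$\langle\zeta,x(t)+k(t)\rangle=\int_0^t\langle A\zeta,x\rangle\qquad\forall\zeta\in\operatorname{dom}A.$$

The choice $\zeta=(1,-b)\in\ker A$ shows that $\langle b,y\rangle=g+\gamma$ has bounded variation. Coordinate vectors show that $q=y+gb$ satisfies $\dot q_j=i2^jq_j+f/j$. Thus

$$\mathcal Kf(t):=\sum_jj^{-2}\int_0^t\cos(2^j(t-s))f(s)\,ds=\langle b,q(t)\rangle$$

must have bounded variation near $0$.

The functions $f_m(t)=2^{-\alpha m}\cos(2^mt)$ are bounded in $C^{0,\alpha}$, and direct integration gives, uniformly in $t$,

$$\mathcal Kf_m(t)=2^{-\alpha m}\Big(\frac{t\cos(2^mt)}{2m^2}+O(2^{-m})\Big).$$

Evaluating at multiples of $\pi2^{-m}$ shows that $\operatorname{var}(\mathcal Kf_m;0,\tau)\to\infty$ for each $\tau>0$. By the Banach–Steinhaus theorem, for generic $f$ the variation of $\mathcal Kf$ is infinite on every $[0,\tau]$.

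## 5. Non-smooth Lyapunov pairs for moving sets

In this section, the hypotheses of (a), or those of (b), hold at every $(C(t),x)$ with $x\in C(t)\cap D$. By (12), this covers all absolutely continuous motions inside $\operatorname{int}(\operatorname{dom}A)$, as considered in [2]. In case (a) we again read $v=0$ and $\kappa=0$.

Let $V:[0,T]\times H\to\mathbb R\cup\{+\infty\}$ be sequentially weakly lower semi-continuous, and finite only where $x\in C(t)\cap D$. Let $W:[0,T]\times H\to[0,+\infty]$ be lower semi-continuous.

**Definition 5:** $(V,W)$ is a *Lyapunov pair* if every solution on every interval $[t_0,t_1]$ satisfies

$$V(t_1,x(t_1))+\int_{t_0}^{t_1}W(t,x(t))\,dt\le V(t_0,x(t_0)). \tag{21}$$

A solution need not lie in $\operatorname{dom}A$, so we use velocities at nearby points, in the spirit of Ishii [21]. Put

$$F_\eta(t,x)=\big\{(y,n,w):\ \|y-x\|\le\eta,\ n\in N^\eta_{C(t)}(y),\ w\in(-Ay-n)\cap E\big\}.$$

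A *test function* has the form

$$\psi(s,y)=\chi(s)+\lambda v(s)-\tfrac\sigma2\|y-p\|^2,$$

where $\chi\in C^1$, $p\in H$, $\sigma>0$ and $\lambda\ge0$, with $\lambda=0$ in case (a). It *supports* $V$ at $(t,x)\in\operatorname{dom}V$, $t<T$, if $(t,x)$ minimizes $V-\psi$ on $[t,t+h]\times\mathbb B(x,h)$ for some $h>0$.

**Theorem 5.1:** *Under the assumptions of this section, $(V,W)$ is a Lyapunov pair if and only if, whenever a test function supports $V$ at $(t,x)$,*

$$\chi'(t)+\sup_{\eta>0}\ \inf_{(y,n,w)\in F_\eta(t,x)}\langle\sigma(p-y)-\lambda\hat n,w\rangle\le-W(t,x). \tag{22}$$

**Proof:** Locally, each solution is a uniform limit of absolutely continuous $\eta$-pairs with $\eta\to0$. In case (a) we use those of Theorem 3.4. In case (b) we use the solution itself, for which (4), with $y=x(t-h)$, gives

$$-\langle\hat n,\dot x\rangle\le\dot v\quad\text{a.e.} \tag{23}$$

*Necessity.* Fix $\eta$ and let $I_\eta$ be the infimum in (22). We may assume $I_\eta>-\infty$. For small $h$, close approximations $y(\cdot)$ of the solution starting from $(t,x)$ satisfy $(y,n,\dot y)\in F_\eta(t,x)$ a.e. on $[t,t+h]$. Along them, $\frac d{ds}\psi(s,y(s))\ge\chi'(s)+I_\eta$. Integrating and passing to the limit, we obtain

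$$\chi(t+h)-\chi(t)+hI_\eta\le V(t+h,x(t+h))-V(t,x)\le-\int_t^{t+h}W(s,x(s))\,ds.$$

Divide by $h$ and use the lower semi-continuity of $W$.

*Sufficiency.* By monotone approximation, we may assume that $W$ is bounded and Lipschitz. It suffices to prove (21) for $t_1$ near $t_0$, from each point of $\operatorname{dom}V$. Indeed, the set of $t_1$ satisfying (21) is closed, and one can restart from its maximum. We take $t_0=0$ and use the constants of (13).

Let $\tau<T$ be so small that the approximations exist on $[0,\tau]$, that $\omega(\tau)\le\delta/2$, and that $\|x(t)-x_0\|\le\delta/2$ there. Suppose that (21) fails at $\tau$. Choose $\beta,\gamma>0$ with $2\gamma M<\beta$, so small that

$$f(t)=V(t,x(t))+\int_0^tW(s,x(s))\,ds-\beta t+\gamma\|x(t)-z\|^2-2\gamma\kappa v(t)$$

satisfies $f(\tau)>f(0)$. The terms containing $\gamma$ will absorb the reactions, as in comparison proofs for Neumann problems [22].

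For small $\varepsilon$, take an approximation $x_\varepsilon$ that is an $\varepsilon^2$-pair, with normal term $n_\varepsilon$ and $\|x_\varepsilon-x\|_\infty\le\varepsilon^2$. Choose $\varepsilon'\in(0,\varepsilon]$ with $\omega(\sqrt{\varepsilon'})\le\varepsilon^2$. On $[0,\tau]^2\times\mathbb B(x_0,\delta)$, define

$$\begin{aligned}\Psi(t,s,y)={}&V(s,y)+\int_0^tW(\cdot,x(\cdot))-\beta t+\tfrac\gamma2\big(\|x_\varepsilon(t)-z\|^2+\|y-z\|^2\big)\\&-\gamma\kappa\big(v(t)+v(s)\big)+\frac{\|x_\varepsilon(t)-y\|^2}{2\varepsilon}+\frac{(t-s)^2}{2\varepsilon'} .\end{aligned}$$

The minimum $m(t)=\min_{s,y}\Psi(t,s,y)$ is attained, by weak compactness. The function $m$ is absolutely continuous, because the $t$-derivatives of $\Psi$ have a common integrable bound.

Consider triples with $\Psi\le\min m+\varepsilon$, as $\varepsilon\to0$. Testing with $s=t$ and $y=x(t)$ shows that $\limsup\min m\le\min f$. Since $V$ is bounded below on bounded sets, the last two terms of $\Psi$ are bounded along these triples. Thus, along subsequences, $t,s\to\bar t$ and $y\to x(\bar t)$. Lower semi-continuity then shows that $\bar t$ minimizes $f$ and that

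$$\|x_\varepsilon(t)-y\|^2=o(\varepsilon),\qquad(t-s)^2=o(\varepsilon'). \tag{24}$$

For small $\varepsilon$, every such triple therefore has $t,s<\tau$, $\|y-x_0\|<\delta$ and $d_H(C(t),C(s))\le\varepsilon^2$.

In particular, $m(\tau)>\min m+\varepsilon$. Hence the set where $m\le\min m+\varepsilon$ and $m'>0$ has positive measure. Choose $t$ in this set at which all the a.e. relations hold, and let $(s,y)$ realize $m(t)$. Then $\partial_t\Psi(t,s,y)=m'(t)>0$. By (13), and (23) in case (b),

$$\beta\le W(t,x(t))+\gamma(M-\rho\|n_\varepsilon\|)+\frac{\langle x_\varepsilon-y,\dot x_\varepsilon\rangle}\varepsilon+\frac{t-s}{\varepsilon'}, \tag{25}$$

where $x_\varepsilon,\dot x_\varepsilon,n_\varepsilon$ are evaluated at $t$.

The function $\Psi(t,\cdot,\cdot)$ has the form $V-\psi$, where $\psi$ is a test function with $\sigma=\gamma+1/\varepsilon$ and $\lambda=\gamma\kappa$. This function supports $V$ at $(s,y)$. Take $\eta\le\varepsilon^2/(1+\|\dot x_\varepsilon\|)$ small enough for (13) to apply on $F_\eta(s,y)$. By (22) and (13), there is $(\tilde y,n,w)\in F_\eta(s,y)$ with

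$$\frac{t-s}{\varepsilon'}\le\varepsilon-W(s,y)+\gamma(M-\rho\|n\|)-\frac{\langle x_\varepsilon-\tilde y,w\rangle}\varepsilon . \tag{26}$$

Since $y\in C(s)$, both $d_{C(t)}(\tilde y)$ and $d_{C(s)}(x_\varepsilon)$ are at most $2\varepsilon^2$. Monotonicity, (4) and (24) give

$$\langle x_\varepsilon-\tilde y,\dot x_\varepsilon-w\rangle\le(\|n_\varepsilon\|+\|n\|)\Big(3\varepsilon^2+\frac4r\|x_\varepsilon-\tilde y\|^2\Big)\le\varepsilon\gamma\rho(\|n_\varepsilon\|+\|n\|)$$

for small $\varepsilon$. Combining this with (25) and (26), we find

$$\beta\le2\gamma M+W(t,x(t))-W(s,y)+2\varepsilon .$$

Letting $\varepsilon\to0$ contradicts $2\gamma M<\beta$. □

## 6. Conclusion

For prox-regular sets, the conditions $(Q)$ and $(Q^+)$ take over the role of Rockafellar's qualification conditions. They involve only the normals of the initial set and bounded parts of the graph of $A$. They characterize local solvability of (1) for all motions in four classes, and generic non-existence follows when $(Q^+)$ fails. The same estimates give an exact criterion for weakly lower semi-continuous Lyapunov pairs in cases (a) and (b). We have not obtained a corresponding Lyapunov criterion under the hypotheses of (c) or (d) alone.

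## References

[1] Moreau JJ. Evolution problem associated with a moving convex set in a Hilbert space. J Differ Equ. 1977;26:347–374.

[2] Adly S, Le BK. Non-convex sweeping processes involving maximal monotone operators. Optimization. 2017;66:1465–1486.

[3] Rockafellar RT. On the maximality of sums of nonlinear monotone operators. Trans Amer Math Soc. 1970;149:75–88.

[4] Brezis H. Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. Amsterdam: North-Holland; 1973.

[5] Lions PL, Sznitman AS. Stochastic differential equations with reflecting boundary conditions. Comm Pure Appl Math. 1984;37:511–537.

[6] Saisho Y. Stochastic differential equations for multi-dimensional domain with reflecting boundary. Probab Theory Related Fields. 1987;74:455–477.

[7] Colombo G, Monteiro Marques MDP. Sweeping by a continuous prox-regular set. J Differ Equ. 2003;187:46–62.

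[8] Recupero V, Stra F. Excess-continuous prox-regular sweeping processes. arXiv:2507.21646; 2025.

[9] Garrido JG, Kazi-Tani N, Vilches E. Stochastic perturbation of sweeping processes driven by continuous uniformly prox-regular moving sets. arXiv:2601.11445; 2026.

[10] Răşcanu A. Deterministic and stochastic differential equations in Hilbert spaces involving multivalued maximal monotone operators. Panamer Math J. 1996;6:83–119.

[11] Buckdahn R, Maticiuc L, Pardoux E, Răşcanu A. Stochastic variational inequalities on non-convex domains. J Differ Equ. 2015;259:7332–7374.

[12] Kunze M, Monteiro Marques MDP. BV solutions to evolution problems with time-dependent domains. Set-Valued Anal. 1997;5:57–72.

[13] Degiovanni M, Marino A, Tosques M. Evolution equations with lack of convexity. Nonlinear Anal. 1985;9:1401–1443.

[14] Marino A, Saccon C, Tosques M. Curves of maximal slope and parabolic variational inequalities on non-convex constraints. Ann Scuola Norm Sup Pisa Cl Sci. 1989;16:281–330.

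[15] Colombo G, Palladino M. The minimum time function for the controlled Moreau's sweeping process. SIAM J Control Optim. 2016;54:2036–2062.

[16] Hantoute A, Vilches E. Lyapunov pairs for perturbed sweeping processes. Optim Lett. 2018;12:1773–1787.

[17] Kocan M, Soravia P. Lyapunov functions for infinite-dimensional systems. J Funct Anal. 2002;192:342–363.

[18] Poliquin RA, Rockafellar RT, Thibault L. Local differentiability of distance functions. Trans Amer Math Soc. 2000;352:5231–5249.

[19] Fitzpatrick S. Representing monotone operators by convex functions. Proc Centre Math Anal Austral Nat Univ. 1988;20:59–65.

[20] Răşcanu A, Rotenstein E. The Fitzpatrick function – a bridge between convex analysis and multivalued stochastic differential equations. J Convex Anal. 2011;18:105–138.

[21] Ishii H. Viscosity solutions for a class of Hamilton–Jacobi equations in Hilbert spaces. J Funct Anal. 1992;105:301–341.

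[22] Lions PL. Neumann type boundary conditions for Hamilton–Jacobi equations. Duke Math J. 1985;52:793–820.
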